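# PRESCRIBING THE WASSERSTEIN DISTANCE FROM EXCHANGEABILITY IN BAYESIAN NONPARAMETRIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein distance from exchangeability quantifies the dependence of a given nonparametric prior. Elicitation poses the inverse problem. Given a marginal prior and a target correlation kernel across groups, one seeks a dependent prior whose correlations do not exceed the target and whose distance from exchangeability, on every finite set of groups, is close to that of a Gaussian vector with the target correlations. We solve this problem, with the best constant, for homogeneous completely random marginals with finite variance and completely positive targets. The optimal worst-case factor on squared distances is the ratio of the two sides of Hardy's inequality, evaluated at the inverse Lévy tail. When finite, it is attained by an explicit completely random vector, and no other coupling of the marginals improves it. For gamma marginals it equals $8-2\pi^2/3$. For Dirichlet process marginals with total mass $\alpha$, the optimal factor has order $1+1/\alpha$ and tends to the same constant as $\alpha\to\infty$. The lower bounds come from an extremal property. Consider continuous, isotropic, homogeneous completely random vectors indexed by covariates of every dimension, with given marginals and a given Gaussian rate of decay of the correlation. Among these, the Hüsler–Reiss vector is the closest to exchangeability on every finite set of covariates.

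*MSC2020 subject classifications.* 60G57, 62C10, 60G09, 60E15.

*Key words and phrases.* Completely random vectors, dependent Dirichlet process, Gaussian noise stability, Hardy's inequality, Lévy copula, prior elicitation, Wasserstein distance.

## 1. Introduction

Observations collected in groups $i\in T$ are partially exchangeable if their law is unchanged when they are reordered inside each group. De Finetti's theorem describes them as conditionally independent samples from random probabilities $(\tilde p_i)_{i\in T}$, and they are exchangeable when these coincide. Since the work of MacEachern [23], a standard way to build a nonparametric prior has been to choose a familiar law for each $\tilde p_i$, or for a random measure $\tilde\mu_i$ that generates it, and then to couple the groups. The coupling decides how much each group learns from the others.

Catalano, Lijoi and Prünster [5] proposed to measure the strength of the coupling on a finite set $S$ of groups by

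$$d_{\mathcal W}(\tilde{\boldsymbol\mu}_S,\tilde{\boldsymbol\mu}_S^{\rm co})=\sup_A\mathcal W\big(\tilde{\boldsymbol\mu}_S(A),\tilde{\boldsymbol\mu}_S^{\rm co}(A)\big). \tag{1}$$

Here $\mathcal W$ is the 2-Wasserstein distance, and $\tilde{\boldsymbol\mu}^{\rm co}_S$ has identical components with the same marginal law as those of $\tilde{\boldsymbol\mu}_S=(\tilde\mu_i)_{i\in S}$. They bounded (1) for bivariate completely random vectors (CRVs) in terms of the Lévy intensity. With Lavenant [4], they turned the bound into an index of dependence for any number of groups.

A declared purpose of these works is elicitation. With two groups, this amounts to tuning one hyperparameter. With many groups, or with groups indexed by covariates, one has to elicit a whole pattern, in which some groups are nearly exchangeable and others nearly independent. Which patterns are compatible with a given marginal prior? And if distant groups must be nearly independent, how close to exchangeable can neighbouring groups be? We address both questions for homogeneous completely random measures (CRMs) with finite variance.

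We describe the pattern by a correlation kernel $R$ on $T$. A Gaussian vector with unit variances and correlation matrix $R_S$ has squared distance from exchangeability

$$\Delta(R_S)=2|S|-2\Big(\sum_{i,j\in S}R(i,j)\Big)^{1/2}, \tag{2}$$

and no vector with unit variances and these or smaller correlations is closer. We take $R$ completely positive. This covers all the set-independent correlation matrices of the priors considered here, as well as the usual isotropic kernels.

Theorem 3 gives a CRV, with any prescribed marginal Lévy measure $\rho$ of finite first and second moment, whose correlations are at most $R$ and for which

$$m_2\,\Delta(R_S)\le d_{\mathcal W}(\tilde{\boldsymbol\mu}_S,\tilde{\boldsymbol\mu}_S^{\rm co})^2\le H(\rho)\,m_2\,\Delta(R_S)\qquad\text{for all finite }S\subset T. \tag{3}$$

Here $m_2$ is the variance of the total mass and $H(\rho)\in(1,\infty]$ is an explicit Hardy ratio. The same theorem shows that $H(\rho)$ is the best constant valid for all such $R$, even among couplings that are not CRVs. For gamma marginals, all the distances can thus be prescribed simultaneously within a factor $1.1917\ldots$, and within no smaller one.

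The construction is short, and most of the work lies in its optimality. This follows from our answer to the second question, Theorem 5. Consider continuous isotropic homogeneous CRVs defined for covariates of every dimension, with given marginals and a given Gaussian rate of decay of the correlation. One of them, with Hüsler–Reiss Lévy copula, is the closest to exchangeability on every finite set of covariates. Theorem 7 carries (3) over to Dirichlet processes, with a constant that has the optimal order for all values of the total mass and is asymptotically exact as the mass diverges. Theorem 8 shows that, for general nonnegative correlation matrices of order $k$, the worst-case factor grows like $\log k$.

The closest Bayesian results, besides [4, 5], are those of Franzolini et al. [13], who express the correlation of a multivariate species sampling model through tie probabilities. All three papers start from a given prior. Compatibility questions for tail dependence coefficients are studied in [9, 27].

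Our construction combines the Ferguson–Klass series [11] with de Haan's spectral representation [8], and corresponds to a homogeneous Lévy copula [19]. The Hüsler–Reiss model [17, 18] comes from extreme value theory and was used for Lévy processes in [10]. Its members are compared with one another in [7], whereas we compare one of them with a nonparametric class of competitors. To our knowledge, neither this comparison nor the sharp constant in (3) was known. The main tools are a variant of Borell's noise stability inequality [2, 25] and a spectral estimate in the spirit of [21].

Section 2 fixes the notation. Section 3 treats the elicitation problem and Section 4 the extremal property. Sections 5 and 6 deal with Dirichlet marginals and with general targets. The proofs are collected in Section 7.

## 2. Preliminaries

Let $\mathbb X$ be a Polish space with Borel $\sigma$-algebra $\mathcal X$, and let $P_0$ be an atomless probability on it. Throughout, $\rho$ is a nonzero measure on $(0,\infty)$ with $\int(s+s^2)\rho(ds)<\infty$. We put

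$$m_2=\int s^2\rho(ds),\qquad U(s)=\rho((s,\infty)),\qquad g(u)=g_\rho(u)=\inf\{s>0:U(s)\le u\},$$

with $g(\infty)=0$. Thus $g(u)>s$ if and only if $u<U(s)$, and $\int_0^\infty g^2=m_2$.

A CRM$(\rho,P_0)$ is a random measure $\sum_ns_n\delta_{\theta_n}$, where $\{(s_n,\theta_n)\}$ is a Poisson process with mean $\rho\otimes P_0$. A *homogeneous CRV* is defined in the same way with vector jumps, whose Lévy measure $\nu$ lives on $[0,\infty)^k\setminus\{\mathbf 0\}$. For an infinite family we require this of each finite subfamily.

**DEFINITION 1.** The *Hardy ratio* of $\rho$ is

$$H(\rho)=\frac{4\int_0^\infty u^2g'(u)^2\,du}{\int_0^\infty g(u)^2\,du}$$

if $g$ is locally absolutely continuous, and $H(\rho)=\infty$ otherwise.

Hardy's inequality says that $H(\rho)>1$. The ratio does not change if $\rho$ is multiplied by a constant or the jumps are rescaled. If $\rho$ has infinite mass and is carried by an interval $(0,s_0)$, $s_0\le\infty$, on which it has a positive continuous density, then

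$$H(\rho)=\frac4{m_2}\int_0^{s_0}\frac{U(s)^2}{\rho(s)}\,ds. \tag{4}$$

This is finite for gamma, generalized gamma and beta CRMs.

For a random vector $\boldsymbol X=(X_1,\dots,X_k)$ with identically distributed components, write $\mathcal D(\boldsymbol X)=\mathcal W(\boldsymbol X,(X_1,\dots,X_1))$. Then (1) equals $\sup_A\mathcal D(\tilde{\boldsymbol\mu}_S(A))$. The following is a case of Gelbrich's bound [14].

**LEMMA 1.** *If the components of $\boldsymbol X$ have variance $\sigma^2$ and correlation matrix $R$, then $\mathcal D(\boldsymbol X)^2\ge\sigma^2\Delta(R)$, with equality if $\boldsymbol X$ is Gaussian.*

Our lower bounds apply to a much larger class than CRVs.

**DEFINITION 2.** A family $(\tilde\mu_i)_{i\in T}$ of identically distributed random measures is *admissible* if each $\tilde\mu_i$ is a.s. discrete, has a nonzero atomless mean measure and satisfies $\mathbb E\tilde\mu_i(\mathbb X)^2<\infty$. For finite $S\subset T$, its *jump measure* is

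$$\nu_S=\mathbb E\sum_\theta\delta_{(\tilde\mu_i(\{\theta\}))_{i\in S}},$$

where $\theta$ runs over the atoms of $\sum_{i\in S}\tilde\mu_i$. Its *marginal jump measure* is $\rho=\nu_{\{i\}}$, and its *jump correlation* is $R_\nu(i,j)=m_2^{-1}\int s_is_j\,d\nu_{\{i,j\}}$. We write $\sigma_A^2=\operatorname{Var}\tilde\mu_i(A)$.

Every coupling of copies of a CRM$(\rho,P_0)$, or of a Dirichlet process with mean $P_0$, is admissible. For a homogeneous CRV, $\nu_S$ is the Lévy measure, and $R_\nu(i,j)$ is the correlation of $\tilde\mu_i(A)$ and $\tilde\mu_j(A)$ whenever $P_0(A)>0$.

**LEMMA 2.** *If an admissible family satisfies $\operatorname{Cov}(\tilde\mu_i(A),\tilde\mu_j(A))\le r\sigma_A^2$ for all $A\in\mathcal X$, then $R_\nu(i,j)\le r$. The same holds with both inequalities reversed.*

A correlation kernel $R$ is *completely positive* if

$$R(i,j)=\int f_if_j\,d\lambda$$

for nonnegative unit vectors $f_i\in L^2(\lambda)$, with $\lambda$ a $\sigma$-finite measure. By Lemma 2, a correlation matrix of an admissible family that does not depend on $A$ equals $R_\nu$, and is therefore completely positive. For species sampling models this is implicit in [13].

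Gaussian kernels are completely positive (see Section 4), and the class is closed under products and mixtures. It therefore contains the Matérn, powered exponential and rational quadratic kernels.

## 3. Prescribing the distance from exchangeability

**DEFINITION 3.** Let $K<\infty$. An admissible family *$K$-realizes* the correlation kernel $R$ if, for all $A\in\mathcal X$, all $i,j\in T$ and all finite $S\subset T$,

(R1) $\operatorname{Cov}(\tilde\mu_i(A),\tilde\mu_j(A))\le R(i,j)\,\sigma_A^2$;

(R2) $\mathcal D(\tilde{\boldsymbol\mu}_S(A))^2\le K\sigma_A^2\,\Delta(R_S)$.

Condition (R1) forbids more correlation than was asked for. By Lemma 1, it also supplies the lower bound that matches (R2):

$$\sigma_A^2\,\Delta(R_S)\le\mathcal D(\tilde{\boldsymbol\mu}_S(A))^2\le K\sigma_A^2\,\Delta(R_S). \tag{5}$$

For two groups with correlation $r$, (2) becomes

$$\Delta_2(r)=\frac{4(1-r)}{2+\sqrt{2+2r}}\in[1-r,\,2(1-r)].$$

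Lemmas 1 and 2 then show that every $K$-realization satisfies

$$R_\nu(i,j)\le R(i,j),\qquad 1-R_\nu(i,j)\le K\Delta_2(R(i,j)). \tag{6}$$

We now describe the prior. Let $\{(u_n,z_n)\}$ be a Poisson process with mean $du\,\lambda(dz)$, $u>0$. Let the $\theta_n$ be i.i.d. from $P_0$ and independent of it. For each nonnegative unit vector $f\in L^2(\lambda)$, set

$$\tilde\mu_f=\sum_n g\Big(\frac{u_n}{f(z_n)^2}\Big)\delta_{\theta_n}. \tag{7}$$

**THEOREM 3.** (i) *Suppose that $H(\rho)<\infty$, and let $R(i,j)=\int f_if_j\,d\lambda$ be a completely positive correlation kernel on any set $T$. Then $(\tilde\mu_{f_i})_{i\in T}$ is a homogeneous CRV with* CRM$(\rho,P_0)$ *marginals that $H(\rho)$-realizes $R$.*

(ii) *Let $K<H(\rho)\le\infty$. There is a finite subset $T$ of a Euclidean space on which no admissible family with marginal jump measure $\rho$ $K$-realizes the completely positive kernel $\exp(-\|x-y\|^2/8)$.*

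Since $\sigma_A^2=m_2P_0(A)$ in part (i), taking suprema in (5) gives (3).

**COROLLARY 4.** *For gamma marginals, $\rho(ds)=\alpha s^{-1}e^{-s}ds$, the smallest $K$ such that every completely positive correlation kernel can be $K$-realized is*

$$H_\gamma=8-\frac{2\pi^2}{3}\approx1.4203,$$

*for every $\alpha>0$.*

REMARK 1. The extreme cases are reproduced exactly. Under (7), groups with $R(i,j)=1$ have the same random measure. Groups with $R(i,j)=0$ are independent, because they use disjoint parts of the Poisson process. On the other hand, the proof of (ii) uses only (6). Since $H(\rho)>1$, no admissible marginal allows all completely positive correlation matrices to be matched exactly.

REMARK 2. Additive constructions such as GM-dependence [22] cannot replace (7), whatever the constant. In these models the nonzero coordinates of each jump are equal, so $2m_2(1-R_\nu(i,j))=\int|s_i^2-s_j^2|\,d\nu$ satisfies the triangle inequality. For the Gaussian kernel on $\mathbb R$, the second inequality in (6) and a fine subdivision of $[x,y]$ force $R_\nu(x,y)=1$. This contradicts the first inequality.

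## 4. The prior closest to exchangeability

Let $\mathbb V=\bigcup_d\mathbb R^d$ be the space of finitely supported real sequences, with the Euclidean norm. A family $(\tilde\mu_x)_{x\in\mathbb V}$ is a prior specified consistently for any number of covariates. It is *isotropic* if the law of $(\tilde\mu_{x_1},\dots,\tilde\mu_{x_k})$ depends only on the distances $\|x_i-x_j\|$. In that case $R_\nu(x,y)=c(\|x-y\|)$. We consider families such that

$$\lim_{r\downarrow0}c(r)=1,\qquad\limsup_{r\to\infty}r^{-2}\log c(r)\le-\tfrac18. \tag{8}$$

The value $1/8$ only fixes the unit of length.

Let $\lambda$ be the law of a sequence $z$ of independent standard Gaussians, and put $f_x(z)=\exp(\langle z,x\rangle/2-\|x\|^2/4)$. Then $\int f_xf_y\,d\lambda=e^{-\|x-y\|^2/8}$. We call $\tilde\mu^{\rm HR}_x=\tilde\mu_{f_x}$ the *Hüsler–Reiss CRV*. For $\boldsymbol x=(x_1,\dots,x_k)$ with $x_i\in\mathbb R^d$, rescaling $u$ shows that its Lévy measure satisfies

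$$\int\Psi\,d\nu^{\rm HR}_{\boldsymbol x}=\int_{\mathbb R^d}\int_0^\infty\Psi\Big(g\Big(\frac u{\varphi(v-x_1)}\Big),\dots,g\Big(\frac u{\varphi(v-x_k)}\Big)\Big)du\,dv, \tag{9}$$

where $\varphi$ is the standard Gaussian density and $\Psi(\mathbf 0)=0$. Hence this CRV is isotropic. Formula (15) below shows that it satisfies (8).

Let $\mathcal S_k$ be the class of functions $\Psi:[0,\infty)^k\to\mathbb R$ with $\Psi(\mathbf 0)=0$ that are supermodular,

$$\Psi(\boldsymbol s\vee\boldsymbol s')+\Psi(\boldsymbol s\wedge\boldsymbol s')\ge\Psi(\boldsymbol s)+\Psi(\boldsymbol s'),$$

and satisfy $|\Psi(\boldsymbol s)-\Psi(\boldsymbol s')|\le C_\Psi\|\boldsymbol s-\boldsymbol s'\|(\|\boldsymbol s\|+\|\boldsymbol s'\|)$ for some constant $C_\Psi$.

**THEOREM 5.** *Let $(\tilde\mu_x)_{x\in\mathbb V}$ be an admissible isotropic family satisfying* (8), *with marginal jump measure $\rho$. Let $\tilde{\boldsymbol\mu}^{\rm HR}$ be built from the same $\rho$, and let $S\subset\mathbb V$ have $k\ge2$ elements.*

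(i) *For every $\Psi\in\mathcal S_k$, $\int\Psi\,d\nu_S\le\int\Psi\,d\nu_S^{\rm HR}$. In particular, $c(r)\le c^{\rm HR}(r)$ for all $r$.*

(ii) *If the family is a homogeneous CRV with* CRM$(\rho,P_0)$ *marginals, then*

$$\mathcal D(\tilde{\boldsymbol\mu}_S(A))\ge\mathcal D(\tilde{\boldsymbol\mu}^{\rm HR}_S(A))\qquad\text{for every }A\in\mathcal X.$$

*The same inequality therefore holds for the distance* (1).

A constraint on pairs of groups at very large distances thus limits the dependence of every finite set of groups, at every scale. A single Lévy copula attains all these limits, for all the marginals considered here. The theorem makes no claim about priors defined in one fixed dimension only.

REMARK 3. Theorems 3(i) and 5(ii) also hold for the distance $\mathcal W_*(\nu_S,\nu_S^{\rm co})$ between Lévy measures that defines the index in [4]. This distance dominates (1), and the upper bound in Theorem 3 is proved by a coupling of the Lévy measures. Moreover, [4] shows that $\mathcal W_*^2=2km_2-2\int g_+g$, where $g_+$ is the inverse tail of $\sum_is_i$ under $\nu_S$. Theorem 5(i) with $\Psi=(\sum_is_i-a)_+$ shows that

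$$\int_0^ug_+=\inf_{a>0}\Big\{au+\int(g_+-a)_+\Big\}$$

is largest in the Hüsler–Reiss case. Since $g$ is nonincreasing, so is $\int g_+g$.

Both Theorem 3(ii) and Theorem 5 follow from a finite statement that assumes no invariance.

**PROPOSITION 6.** *Let $\psi:[0,\infty)\to[0,1]$ satisfy $\limsup_{r\to\infty}r^{-2}\log\psi(r)\le-1/8$. Fix $\rho$, distinct points $x_1,\dots,x_k\in\mathbb V$ with $k\ge2$, a function $\Psi\in\mathcal S_k$ and $\epsilon>0$. There is a finite set $T\subset\mathbb V$ with the following property.*

*Let $\nu$ be any measure on $[0,\infty)^T\setminus\{\mathbf 0\}$ whose marginals on $(0,\infty)$ equal $\rho$, and such that $\int s_xs_y\,d\nu\le m_2\psi(\|x-y\|)$ for all $x,y\in T$. Then there are $y_1,\dots,y_k\in T$ such that*

$$\max_{i,j}\big|\|y_i-y_j\|-\|x_i-x_j\|\big|\le\epsilon,\qquad\int\Psi(s_{y_1},\dots,s_{y_k})\,d\nu\le\int\Psi\,d\nu_{\boldsymbol x}^{\rm HR}+\epsilon.$$

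## 5. Dependent Dirichlet processes

The distance (1) is not invariant under normalization, so random probabilities need their own analysis. Let $K_\alpha$ be the infimum of those $K$ for which every completely positive correlation kernel is $K$-realized by some family of Dirichlet processes with base measure $\alpha P_0$. All couplings are allowed, including the stick-breaking ones.

The marginal jump measure of this Dirichlet process is $\rho_\alpha(ds)=\alpha s^{-1}(1-s)^{\alpha-1}ds$ on $(0,1)$. Write $E_1$ for the exponential integral and $a(s)=e^sE_1(s)$. For independent $V\sim{\rm Beta}(2,\alpha+2)$ and $G\sim{\rm Gamma}(\alpha,1)$, put

$$\bar H_\alpha=\frac{4\alpha}{\alpha+3}\,\mathbb E\big[a(VG)^2\big].$$

**THEOREM 7.** *Take $\rho(ds)=\alpha s^{-1}e^{-s}ds$ in* (7). *For every completely positive correlation kernel $R(i,j)=\int f_if_j\,d\lambda$, the Dirichlet processes $\tilde\mu_{f_i}/\tilde\mu_{f_i}(\mathbb X)$ $\bar H_\alpha$-realize $R$. Moreover,*

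$$H(\rho_\alpha)\le K_\alpha\le\bar H_\alpha.$$

*All three quantities lie between two absolute positive multiples of $1+1/\alpha$, and all three tend to $8-2\pi^2/3$ as $\alpha\to\infty$.*

We do not determine $K_\alpha$ exactly for fixed $\alpha$. Its divergence at zero shows that a Dirichlet process dominated by a single atom cannot follow a general dependence pattern closely, however the groups are coupled.

## 6. General targets

Without complete positivity, no constant works for all numbers of groups.

**THEOREM 8.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

(i) *If $H(\rho)<\infty$, every correlation matrix of order $k\ge2$ with nonnegative entries is $c_2H(\rho)\log k$-realized by a homogeneous CRV with* CRM$(\rho,P_0)$ *marginals.*

(ii) *If $k=16^m$, $m\ge1$, there is such a matrix that no admissible family $K$-realizes with $K<c_1\log k$.*

Logarithmic losses of this kind are familiar from the rounding of semidefinite programs, and the proof of (i) adapts ideas from [1, 6].

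## 7. Proofs

### 7.1. Background results

We use the following known facts.

(B1) *The Lorentz–Tchen inequality* [28]. Let $\Psi$ be supermodular with $\Psi(\mathbf 0)=0$. Let $\nu$ be a finite, finitely supported measure on $[0,\infty)^k$ with marginals $\rho_1,\dots,\rho_k$ on $(0,\infty)$. Then

$$\int\Psi\,d\nu\le\mathcal C(\rho_1,\dots,\rho_k):=\int_0^\infty\Psi(g_{\rho_1}(u),\dots,g_{\rho_k}(u))\,du.$$

(B2) *Strassen's theorem* [26]. If $X$ is smaller than $X'$ in the convex order, they can be coupled so that $\mathbb E(X'\mid X)=X$.

(B3) *The Frankl–Rödl theorem* [12]. There is $c_0>0$ such that, when $4$ divides $n$, a subset of $\{-1,1\}^n$ with no two orthogonal elements has density at most $e^{-c_0n}$.

(B4) *Gross's inequality* [15]. Under the uniform law on $\{-1,1\}^n$, $\operatorname{Ent}(f^2)\le\frac12\sum_{l}\mathbb E(f(x)-f(x^l))^2$, where $x^l$ is $x$ with the $l$th sign changed.

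Finally, let $\Psi\in\mathcal S_k$, and let $s_i,s_i'$ be nonnegative functions on a measure space, with squared $L^2$ norms at most $m_2$. By the Cauchy–Schwarz inequality,

$$\Big|\int\Psi(\boldsymbol s)-\int\Psi(\boldsymbol s')\Big|\le2kC_\Psi\sqrt{m_2}\,\max_i\|s_i-s_i'\|_2. \tag{10}$$

### 7.2. Proofs of Lemmas 1 and 2

Expanding the square gives

$$\mathcal D(\boldsymbol X)^2=2k\sigma^2-2\sup\operatorname{Cov}\Big(\sum_iX_i,\,Y\Big), \tag{11}$$

where the supremum is over the couplings of $\sum_iX_i$ with $Y\overset{\rm d}=X_1$. The covariance is at most $\sigma^2(\sum_{i,j}R(i,j))^{1/2}$. In the Gaussian case the comonotone coupling attains this value. This proves Lemma 1.

For Lemma 2, take nested finite Borel partitions $\mathcal P_n$ that separate the points of $\mathbb X$. The sets $\bigcup_{A\in\mathcal P_n}A\times A$ decrease to the diagonal, which is null for the product of the mean measures. By dominated convergence,

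$$\sum_{A\in\mathcal P_n}\operatorname{Cov}(\tilde\mu_i(A),\tilde\mu_j(A))\longrightarrow\mathbb E\sum_\theta\tilde\mu_i(\{\theta\})\tilde\mu_j(\{\theta\})=m_2R_\nu(i,j).$$

Likewise $\sum_{A\in\mathcal P_n}\sigma_A^2\to m_2$. Summing the assumed inequality over $\mathcal P_n$ gives the claim. ∎

### 7.3. Proofs of Theorem 3 and Corollary 4

Let $\gamma(v)=m_2^{-1/2}e^{v/2}g(e^v)$, a unit vector of $L^2(\mathbb R)$. By Plancherel's theorem,

$$\kappa(v):=\int\gamma(w)\gamma(w+v)\,dw=\int\cos(v\xi)\,\hat m(d\xi),$$

where the probability measure $\hat m$ has density $|\hat\gamma|^2$.

The second moment of $\hat m$ is finite exactly when $\gamma$ is locally absolutely continuous with $\gamma'\in L^2$, and it then equals $\|\gamma'\|_2^2$. No modification on a null set is needed here, because $g$ is monotone. We have $m_2^{-1/2}e^{3v/2}g'(e^v)=\gamma'(v)-\gamma(v)/2$, and $\int\gamma\gamma'=0$ when $\gamma'\in L^2$. Hence, whether finite or not,

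$$H(\rho)=\int(1+4\xi^2)\,\hat m(d\xi). \tag{12}$$

*Part* (i). The set $\{g(u/f(z)^2)>s\}=\{u<f(z)^2U(s)\}$ has measure $U(s)$ under $du\,\lambda(dz)$. By the mapping theorem, (7) defines a homogeneous CRV with CRM$(\rho,P_0)$ marginals. Campbell's theorem and the substitution $u=e^v$ give

$$\operatorname{Cov}(\tilde\mu_f(A),\tilde\mu_{f'}(A))=\sigma_A^2\int_{\{ff'>0\}}ff'\,\kappa\big(2\log(f/f')\big)\,d\lambda. \tag{13}$$

As $\kappa\le1$, this proves (R1).

By (12), $2(1-\kappa(v))\le(H(\rho)-1)v^2/4$. Also $ab\log^2(a/b)\le(a-b)^2$ for $a,b>0$, because $|v|\le|\sinh v|$. Therefore

$$\begin{aligned}\mathbb E\big(\tilde\mu_f(A)-\tilde\mu_{f'}(A)\big)^2&=\sigma_A^2\Big(\|f-f'\|_2^2+2\int_{\{ff'>0\}} ff'\big(1-\kappa(2\log(f/f'))\big)d\lambda\Big)\\&\le H(\rho)\,\sigma_A^2\,\|f-f'\|_2^2.\end{aligned} \tag{14}$$

Given $S$, let $\bar f=\sum_{i\in S}f_i/\|\sum_{i\in S}f_i\|_2$. Then

$$\sum_{i\in S}\|f_i-\bar f\|_2^2=2|S|-2\Big\|\sum_{i\in S}f_i\Big\|_2=\Delta(R_S).$$

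Couple $\tilde{\boldsymbol\mu}_S(A)$ with $(\tilde\mu_{\bar f}(A),\dots,\tilde\mu_{\bar f}(A))$ and apply (14) to each coordinate. This gives (R2).

*Part* (ii). We first compute the Hüsler–Reiss correlation. Let $r=\|x-y\|$. Under the probability proportional to $f_xf_y\,d\lambda$, the sequence $z$ is Gaussian with mean $(x+y)/2$ and identity covariance. Hence $2\log(f_x/f_y)\sim N(0,r^2)$, and (13) gives

$$c^{\rm HR}(r)=\int\exp\{-r^2(1+4\xi^2)/8\}\,\hat m(d\xi). \tag{15}$$

This holds for every $\rho$. By monotone convergence and (12), $8(1-c^{\rm HR}(r))/r^2\to H(\rho)$ as $r\downarrow0$.

Suppose that the Gaussian kernel can be $K$-realized on every finite $T$. By the first inequality in (6), Proposition 6 applies with $\psi(r)=e^{-r^2/8}$, $k=2$, $\|x_1-x_2\|=r$ and $\Psi=s_1s_2/m_2$. The second inequality in (6) then gives

$$1-c^{\rm HR}(r)-\epsilon\le K\Delta_2\big(e^{-(r+\epsilon)^2/8}\big).$$

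Let $\epsilon\downarrow0$, divide by $r^2/8$ and let $r\downarrow0$. We obtain $H(\rho)\le K$, a contradiction. ∎

For Corollary 4, (4) gives $H(\rho)=4\int_0^\infty se^sE_1(s)^2ds$. Integrate by parts with the primitive $(s-1)e^s+1$, and use $\int_0^\infty e^{-ts}E_1(s)ds=t^{-1}\log(1+t)$:

$$\int_0^\infty se^sE_1(s)^2ds=2\int_0^\infty E_1(s)\Big(1-\frac{1-e^{-s}}s\Big)ds=2-2\int_0^1\frac{\log(1+t)}t\,dt=2-\frac{\pi^2}6.\qquad∎$$

### 7.4. Proof of Proposition 6

We need a Gaussian rearrangement inequality. For products of indicators it is due to Borell [2] when $k=2$ and to Neeman [25] in general. Related inequalities for supermodular integrands appear in [3]. We prove the required form by the method of [20, 24, 25]. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

**LEMMA 9.** *Let $\Gamma$ be a positive definite correlation matrix of order $k$ with nonnegative entries. Let $\boldsymbol\zeta\sim N(0,\Gamma)$ and $(Z_1,\dots,Z_k)\sim N(0,\Gamma\otimes I_d)$. Let $Y:\mathbb R^d\to[0,\infty)$ be measurable with finitely many values, and let $Y^*$ be a nondecreasing function on $\mathbb R$ with $Y^*(\zeta_1)\overset{\rm d}=Y(Z_1)$. For every supermodular $\Psi$,*

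$$\mathbb E\Psi(Y(Z_1),\dots,Y(Z_k))\le\mathbb E\Psi(Y^*(\zeta_1),\dots,Y^*(\zeta_k)).$$

PROOF. Let $y_0<\dots<y_m$ be the values that $Y(Z_1)$ takes with positive probability. We may assume $m\ge1$. Let $\mathcal O$ be the set of arrays $v=(v_{i\ell})$ with $0<v_{i1}<\dots<v_{im}<1$ for each $i\le k$. On the closure of $\mathcal O$, define

$$J(v)=\mathbb E\Psi(y_{n_1},\dots,y_{n_k}),\qquad n_i=\#\{\ell:v_{i\ell}<\Phi(\zeta_i)\}.$$

This function is Lipschitz, and it is smooth on $\mathcal O$.

Write $a=(i,\ell)$, $a'=(j,\ell')$ and $z_a=\Phi^{-1}(v_a)$. Then

$$\partial_aJ=-\mathbb E\big(D_a\Psi\mid\zeta_i=z_a\big),$$

where $D_a\Psi$ is the increment of $\Psi(y_{n_1},\dots,y_{n_k})$ when the $i$th argument moves from $y_{\ell-1}$ to $y_\ell$. By supermodularity, $D_a\Psi$ is nondecreasing in each $n_j$, $j\ne i$.

The residuals $\zeta_j-\Gamma_{ij}\zeta_i$ are independent of $\zeta_i$. Consequently $\partial_aJ$ depends only on the differences $z_{a'}-\Gamma_{ij}z_a$ with $j\ne i$, and it is nondecreasing in each of them. The numbers $c_{aa'}=\varphi(z_a)\varphi(z_{a'})\partial_a\partial_{a'}J$ therefore satisfy

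$$c_{aa'}\ge0\quad(a'\ne a),\qquad c_{aa}=-\sum_{a'\ne a}\Gamma_{ij}c_{aa'}.$$

The symmetric matrix $(\Gamma_{ij}c_{aa'})_{a,a'}$ has nonnegative off-diagonal entries and zero row sums, so it is negative semidefinite. The same is then true of $(\Gamma_{ij}\partial_a\partial_{a'}J)_{a,a'}$.

Let $(B_1,\dots,B_k)$ be a Brownian motion with covariance $\Gamma\otimes I_d$, and put

$$v_{i\ell}(r)=\mathbb P\big(Y(B_i(1))<y_\ell\mid B_i(r)\big).$$

For $r<1$ this martingale stays in $\mathcal O$, and $dv_a=\langle\sigma_a,dB_i\rangle$ for some processes $\sigma_a$. By Itô's formula, $J(v(r))$ has drift

$$\tfrac12\sum_{a,a'}\Gamma_{ij}\,\partial_a\partial_{a'}J\,\langle\sigma_a,\sigma_{a'}\rangle\le0.$$

It is thus a bounded supermartingale. It starts at the right-hand side of the claimed inequality, and it converges a.s. to $\Psi(Y(B_1(1)),\dots,Y(B_k(1)))$ as $r\uparrow1$. ∎

The proof of the proposition averages over random copies of $\boldsymbol x$ in high dimension. The decay of the correlation forces the set of covariates that charge a typical atom to have very small Gaussian measure. Lemma 9 replaces this set by a remote half-space, and remote half-spaces produce the measure (9).

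*Step 0: reductions.* Write $\Lambda(\boldsymbol x)=\int\Psi\,d\nu_{\boldsymbol x}^{\rm HR}$. By (10) and (15), $\Lambda$ is continuous. After a small perturbation and a decrease of $\epsilon$, we may assume that the $x_i$ are affinely independent. After an isometry, they lie in $\mathbb R^{k-1}$ and have a common norm $r_0$. Fix $h\in(0,1)$ with $\Lambda(h\boldsymbol x)\le\Lambda(\boldsymbol x)+\epsilon/4$.

Let $q(s)=\min\{n,\lfloor ns\rfloor/n\}$. Since $\int(s-q(s))^2\rho(ds)\to0$ as $n\to\infty$, (10) allows us to fix $n$ so that applying $q$ to all the coordinates changes the integral of $\Psi$ by at most $\epsilon/4$, under every measure with marginals $\rho$.

Let $\mathcal A$ be the finite set of positive values of $q$. Let $\bar\rho$ be the image of $\rho$ under $q$, restricted to $\mathcal A$, and let $b$ be its mass. We may assume $0<b<\infty$. Let $B$ be the maximum of $|\Psi|$ on $(\mathcal A\cup\{0\})^k$.

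*Step 1: averaging.* Let $Q=[0,d)^d$ and $T_d=Q\cap d^{-1}\mathbb Z^d$. For $x\in Q$, let $[x]\in T_d$ be obtained by rounding down, so that $\|x-[x]\|\le d^{-1/2}$. Suppose that the conclusion fails on every $T_d$, for some measure $\nu^d$.

Let $\bar\nu^d$ be the image of $\nu^d$ under coordinatewise application of $q$, restricted to the finite set $\Omega=(\mathcal A\cup\{0\})^{T_d}\setminus\{\mathbf 0\}$. On $\mathbb R^d\times\Omega$, consider

$$M=|Q|^{-1}dx\otimes\bar\nu^d,\qquad Y(x,\omega)=\omega_{[x]}\mathbf 1_Q(x),\qquad F=\mathbf 1\{Y>0\}.$$

Under $M$, the function $Y$ has distribution $\bar\rho$ on $\mathcal A$. In particular, $\int F\,dM=b$.

For $t\ge2r_0^2$, the unit vectors $\hat x_i=t^{-1/2}(x_i,(t-r_0^2)^{1/2})\in\mathbb R^k$ are linearly independent. Their Gram matrix is

$$\Gamma_{ij}=1-\frac{\|x_i-x_j\|^2}{2t}\ge0.$$

With $(Z_i)$ as in Lemma 9, put $X_i=x+\sqrt{t/d}\,Z_i$ and

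$$I_{d,t}=\int\mathbb E\Psi\big(Y(X_1,\omega),\dots,Y(X_k,\omega)\big)\,M(dx,d\omega).$$

For fixed $X_1,\dots,X_k$, the integral over $\omega$ is bounded in absolute value by $kbB$. It vanishes unless some $X_i$ lies in $Q$.

Under $|Q|^{-1}dx\otimes\mathbb P$, each event $\{X_i\in Q\}$ has measure one. We have $X_i-X_j\sim N(0,d^{-1}\|x_i-x_j\|^2I_d)$, so the event $\{X_i\in Q,X_j\notin Q\}$ has measure at most

$$d^{-1}\mathbb E\|X_i-X_j\|_1\le d^{-1/2}\|x_i-x_j\|.$$

Moreover, $\|X_i-X_j\|\to\|x_i-x_j\|$ in probability. Up to an error that vanishes as $d\to\infty$, $I_{d,t}$ is therefore an average over tuples $y_i=[X_i]\in T_d$ that satisfy the first inequality of the proposition. By assumption they violate the second one. Hence

$$\liminf_{d\to\infty}I_{d,t}\ge\Lambda(\boldsymbol x)+\tfrac34\epsilon\qquad\text{for every }t\ge2r_0^2. \tag{16}$$

*Step 2: a typical atom is charged on a small set.* Let $P_t=\exp(t\nabla^2/(2d))$ be the heat semigroup, acting on the variable $x$ in $L^2(M)$. Put

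$$u_t(x,\omega)=P_tF(x,\omega)=\mathbb P\big(Y(x+\sqrt{t/d}\,Z_1,\omega)>0\big).$$

Then $0<u_t<1$ and $\int u_t\,dM=b$. We claim that

$$\lim_{t\to\infty}\limsup_{d\to\infty}\int u_t\,\mathbf 1\{u_t>\bar\Phi(h\sqrt t)\}\,dM=0. \tag{17}$$

Choose $\beta<\beta'<1/8$ and $p\in(1,2)$ such that $4\beta/p>h^2/2$. By hypothesis,

$$\bar\nu^d(\omega_x>0,\omega_y>0)\le n^2m_2\,\psi(\|x-y\|)\le Ce^{-\beta'\|x-y\|^2},$$

with $C$ independent of $d$. The law of large numbers then gives $\limsup_d\langle F,P_tF\rangle\le Ce^{-\beta't}$ for each $t$. It follows that

$$\eta_d^2:=\inf_{t>0}e^{\beta t}\langle F,P_tF\rangle\longrightarrow0\qquad(d\to\infty).$$

Let $\Pi$ be the spectral projection of $-\nabla^2/(2d)$ onto $[0,\beta]$. Suppose that $0\le\phi\le Lu_t$ for a constant $L$. Since the semigroup preserves positivity, for every $t'>0$,

$$e^{-\beta t'}\|\Pi\phi\|^2\le\langle\phi,P_{t'}\phi\rangle\le L^2\langle F,P_{t'+2t}F\rangle\le L^2\langle F,P_{t'}F\rangle.$$

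Thus $\|\Pi\phi\|\le L\eta_d$.

Given $\delta>0$, split $u_t^{p/2}$ according to whether $u_t>\delta$ or $u_t\le\delta$. The first part is at most $\delta^{p/2-1}u_t$. The second has squared norm at most $b\delta^{p-1}$. Therefore

$$\|\Pi u_t^{p/2}\|\le\delta^{p/2-1}\eta_d+(b\delta^{p-1})^{1/2}.$$

Letting $d\to\infty$ and then $\delta\downarrow0$ shows that $e_d:=\sup_{t>0}\|\Pi u_t^{p/2}\|^2\to0$.

Let $N(t)=\int u_t^p\,dM\le b$. For each of the finitely many $\omega$, $u_t(\cdot,\omega)$ is the Gaussian convolution of the indicator of a bounded set. It has Gaussian decay, and the ratios of its derivatives to itself grow at most polynomially, locally uniformly in $t>0$. We may thus differentiate and integrate by parts:

$$N'(t)=-\frac{4(p-1)}p\cdot\frac1{2d}\int\|\nabla u_t^{p/2}\|^2\,dM\le-\frac{4(p-1)\beta}p\big(N(t)-e_d\big).$$

Hence $N(t)\le e_d+b\exp\{-4(p-1)\beta t/p\}$.

The integral in (17) is at most $\bar\Phi(h\sqrt t)^{1-p}N(t)$, and $\bar\Phi(h\sqrt t)=e^{-h^2t/2+o(t)}$. Its upper limit in $d$ is therefore at most

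$$b\exp\{-(p-1)(4\beta/p-h^2/2)\,t+o(t)\}.$$

This proves (17).

*Step 3: comparison with* (9). For each $(x,\omega)$, apply Lemma 9 to $z\mapsto Y(x+\sqrt{t/d}\,z,\omega)$. Let $Y^*_{x,\omega}$ be the rearrangement, and put $s_i^*=Y^*_{x,\omega}(\zeta_i)$. Then

$$I_{d,t}\le\int\mathbb E\Psi(\boldsymbol s^*)\,dM.$$

By translation invariance of $dx$, each $s_i^*$ has distribution $\bar\rho$ on $\mathcal A$ under $M\otimes\mathbb P$. Almost surely, $s_i^*>0$ if and only if $\zeta_i>\tau$, where $\tau=\bar\Phi^{-1}(u_t(x,\omega))$.

Let $\mathcal G=\{(x,\omega):\tau\ge h\sqrt t\}$. In the rest of the proof, $o(1)$ denotes a quantity that vanishes when first $d\to\infty$ and then $t\to\infty$. By (17), the complement of $\mathcal G$ contributes at most $kB\int_{\mathcal G^c}u_t\,dM=o(1)$ to the last integral.

Realize $\zeta_i=\langle(G,G_0),\hat x_i\rangle$, with $(G,G_0)$ standard Gaussian in $\mathbb R^{k-1}\times\mathbb R$. Let $G'$ be an independent copy of $G$. On $\mathcal G$, define

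$$V=\frac{h\sqrt t}\tau\,G+\Big(1-\frac{h^2t}{\tau^2}\Big)^{1/2}G'.$$

For fixed $(x,\omega)\in\mathcal G$, the vector $V$ is standard Gaussian and $\operatorname{Cov}(V,\zeta_i)=hx_i/\tau$. Consequently

$$\mathcal L(V\mid\zeta_i=z)=N\Big(\frac z\tau\,hx_i,\ I-\frac{h^2}{\tau^2}x_ix_i^\top\Big).$$

We have $\mathbb E(\zeta_i-\tau\mid\zeta_i>\tau)\le1/\tau$ and $\tau\ge h\sqrt t$. So the total variation distance between this conditional law and $N(hx_i,I)$, averaged over $\zeta_i$ given $\zeta_i>\tau$, tends to zero as $t\to\infty$. The convergence is uniform in $d$ and in $(x,\omega)\in\mathcal G$.

Integrate over $\mathcal G$ and use (17) again. The distribution of $(s_i^*,V)$ on $\mathcal A\times\mathbb R^{k-1}$ under $M|_{\mathcal G}\otimes\mathbb P$ is then within $o(1)$ of $\bar\rho\otimes N(hx_i,I)$ in total variation.

The distribution of $(\boldsymbol s^*,V)$ on $\{\boldsymbol s^*\ne\mathbf 0\}$ is finite and absolutely continuous in $V$. Write it as $\nu_v(d\boldsymbol s)\,dv$, and let $\rho_{i,v}$ be the marginals of $\nu_v$ on $\mathcal A$. We have just shown that

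$$\int\big\|\rho_{i,v}-\varphi(v-hx_i)\bar\rho\big\|_1\,dv=o(1).$$

For two finite measures $\rho',\rho''$ on $\mathcal A$, the set $\{g_{\rho'}\ne g_{\rho''}\}$ has length at most $|\mathcal A|\,\|\rho'-\rho''\|_1$. Hence the functional $\mathcal C$ in (B1) is Lipschitz on such measures. Applying (B1) to each $\nu_v$ gives

$$I_{d,t}\le\int\mathcal C\big(\varphi(v-hx_1)\bar\rho,\dots,\varphi(v-hx_k)\bar\rho\big)\,dv+o(1).$$

For every $L>0$, $g_{L\bar\rho}(u)=q(g(u/L))$ for almost every $u$. By (9), the last integral is therefore

$$\int\Psi(q(s_1),\dots,q(s_k))\,d\nu^{\rm HR}_{h\boldsymbol x}\le\Lambda(h\boldsymbol x)+\tfrac14\epsilon\le\Lambda(\boldsymbol x)+\tfrac12\epsilon.$$

This contradicts (16). ∎

### 7.5. Proof of Theorem 5

(i) Apply Proposition 6 to the points of $S$, with $\psi=c$ and $\epsilon=1/n$, obtaining tuples $\boldsymbol y^{(n)}$. By isotropy we may move them into $\mathbb R^k$ with $y_1^{(n)}=0$. Along a subsequence they converge to a tuple $\boldsymbol y$ congruent to $S$.

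Under the jump measure of the union of the two tuples,

$$\|s_{y_i^{(n)}}-s_{y_i}\|_2^2=2m_2\big(1-c(\|y_i^{(n)}-y_i\|)\big)\longrightarrow0.$$

The claim follows from (10) and isotropy.

(ii) Let $X=\sum_{x\in S}\tilde\mu_x(A)$ and $X'=\sum_{x\in S}\tilde\mu^{\rm HR}_x(A)$. These have the laws at time one of driftless subordinators $L$ and $L'$, which we take independent. Their Lévy measures $\eta$ and $\eta'$ are the images of $P_0(A)\nu_S$ and $P_0(A)\nu_S^{\rm HR}$ under the sum. They have equal first moments and finite second moments.

We use the interpolation of [16]. Let $\chi\in C^2$ be convex with bounded second derivative, and put $X_r=L(1-r)+L'(r)$. Dynkin's formula and the equality of the first moments give

$$\frac d{dr}\mathbb E\chi(X_r)=\int\phi_r\,d\eta'-\int\phi_r\,d\eta,\qquad\phi_r(s)=\mathbb E\big[\chi(X_r+s)-\chi(X_r)-s\chi'(X_r)\big].$$

The function $\phi_r$ is convex, has a Lipschitz derivative, and satisfies $\phi_r(0)=\phi_r'(0)=0$. Hence $\phi_r(s_1+\dots+s_k)\in\mathcal S_k$, and the derivative above is nonnegative by (i). Such functions $\chi$ approximate $(\cdot-a)_+$ uniformly, so $X$ is smaller than $X'$ in the convex order.

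Take any coupling of $X$ with $Y\overset{\rm d}=\tilde\mu_x(A)$. By (B2), we can adjoin $X'$, conditionally independent of $Y$ given $X$, so that $\mathbb E(X'\mid X)=X$. Then $\operatorname{Cov}(X',Y)=\operatorname{Cov}(X,Y)$. The supremum in (11) is therefore at least as large for $X'$ as for $X$. ∎

### 7.6. Proof of Theorem 7

Write $\tilde\mu_f/\tilde\mu_f(\mathbb X)=\sum_nw_{f,n}\delta_{\theta_n}$, and regard $w_f$ as an element of the Hilbert space $\mathcal H=L^2(\mathbb P;\ell^2)$. Its squared norm is $1/(1+\alpha)$. Since the $\theta_n$ are independent of the weights, the evaluations on $A$ of the processes indexed by $f$ and $f'$ have covariance

$$P_0(A)(1-P_0(A))\langle w_f,w_{f'}\rangle_{\mathcal H}.$$

By the argument that follows (14), it suffices to prove

$$(1+\alpha)\langle w_f,w_{f'}\rangle_{\mathcal H}\le\int ff'\,d\lambda,\qquad(1+\alpha)\|w_f-w_{f'}\|_{\mathcal H}^2\le\bar H_\alpha\|f-f'\|_2^2. \tag{18}$$

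Let $W_f(u)=g(u)/(g(u)+\tilde\mu_f(\mathbb X))$. Mecke's formula gives $\int_0^\infty\mathbb EW_f(u)^2du=1/(1+\alpha)$ and

$$\langle w_f,w_{f'}\rangle_{\mathcal H}=\int\lambda(dz)\int_0^\infty\mathbb E\big[W_f(u/f(z)^2)\,W_{f'}(u/f'(z)^2)\big]du.$$

The Cauchy–Schwarz inequality at fixed $z$ yields the first part of (18).

For the second part, let $\vartheta\in(0,\pi/2]$ be the angle between $f$ and $f'$. Consider the unit speed arc

$$f_t=\frac{\sin(\vartheta-t)f+\sin(t)f'}{\sin\vartheta},\qquad0\le t\le\vartheta.$$

We may discard the points $z_n$ outside $\{f+f'>0\}$. Each jump $s_n(t)=g(u_n/f_t(z_n)^2)$ is continuous on $[0,\vartheta]$. At $s=g(u)$ we have $-ug'(u)=U(s)/\rho(s)=s\,a(s)$. So, for $0<t<\vartheta$,

$$\dot s_n=\xi_ns_na(s_n),\qquad\xi_n=2\dot f_t(z_n)/f_t(z_n).$$

At fixed $t$, list the points by decreasing jump. The $z_n$ are then i.i.d. with law $f_t^2\,d\lambda$ and independent of the jumps. Thus the $\xi_n$ have mean zero and variance four. In particular,

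$$\mathbb E\sum_n|\dot s_n|\le2\alpha\int_0^\infty E_1(s)\,ds=2\alpha.$$

Hence the jump sequence is a.s. an absolutely continuous curve in $\ell^1$, and its sum stays positive. The normalized curve $w=w_{f_t}$ satisfies

$$\dot w=\sum_n\xi_nw_na(s_n)(e_n-w),$$

where $(e_n)$ is the standard basis of $\ell^2$.

The cross terms in $\mathbb E\|\dot w\|^2$ vanish. We apply Mecke's formula to the diagonal terms. The remaining jumps have total mass $G\sim{\rm Gamma}(\alpha,1)$, independent of their normalized values, whose squares have expected sum $1/(1+\alpha)$. This gives

$$(1+\alpha)\,\mathbb E\|\dot w\|^2=4\alpha(\alpha+2)\int_0^\infty se^{-s}a(s)^2\,\mathbb E\Big[\frac{G^2}{(s+G)^4}\Big]ds=\bar H_\alpha. \tag{19}$$

The last equality is the change of variables $(s,G)\mapsto(s/(s+G),s+G)$.

By Minkowski's inequality, the curve $\sqrt{1+\alpha}\,w_{f_t}$ on the unit sphere of $\mathcal H$ has length at most $L\vartheta$, where $L=\bar H_\alpha^{1/2}$. Orthogonal $f,f'$ give orthogonal endpoints, so $L\ge1$. The endpoints are at distance at most

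$$2\sin\min\{L\vartheta/2,\pi/2\}\le2L\sin(\vartheta/2)=L\|f-f'\|_2,$$

by concavity. This proves (18), and so $K_\alpha\le\bar H_\alpha$. Theorem 3(ii) gives $K_\alpha\ge H(\rho_\alpha)$.

It remains to estimate the two constants. For $\alpha>2$, bounding the expectation in (19) by $\mathbb EG^{-2}$ gives

$$\bar H_\alpha\le\frac{\alpha(\alpha+2)}{(\alpha-1)(\alpha-2)}\,H_\gamma.$$

For $\alpha\le3$, use $a(s)\le\log(1+1/s)$. On this range $\mathbb E\log^2V$ is bounded and $\mathbb E\log_+^2(1/G)\le2/(\alpha^2\Gamma(\alpha+1))$. Hence $\bar H_\alpha=O(1/\alpha)$.

In the other direction, let $U_\alpha$ be the tail of $\rho_\alpha$. Since $U_\alpha(s)\ge(1-s)^\alpha$, (4) gives

$$H(\rho_\alpha)=4(1+\alpha)\int_0^1\frac{U_\alpha(s)^2}{\rho_\alpha(s)}\,ds\ge\frac{4(1+\alpha)}{\alpha(\alpha+2)(\alpha+3)}.$$

Together with $H(\rho_\alpha)\ge1$, this proves the order $1+1/\alpha$.

Finally, $U_\alpha(v/\alpha)/\alpha\to E_1(v)$ and $\rho_\alpha(v/\alpha)/\alpha^2\to e^{-v}/v$ as $\alpha\to\infty$. The substitution $s=v/\alpha$ and Fatou's lemma give $\liminf_{\alpha\to\infty}H(\rho_\alpha)\ge H_\gamma$. ∎

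### 7.7. Proof of Theorem 8

(i) Let $v_1,\dots,v_k$ be unit vectors with Gram matrix $R$. Put $d_{ij}=\|v_i-v_j\|$, so that $d_{ij}^2=2(1-R(i,j))$. Let $G$ be a standard Gaussian vector, and let $v^*$ maximize $\langle G,v_j\rangle$ among the $v_j$. With $L=(32\log(2k))^{1/2}$, define

$$h_i=e^{L\langle G,v_i\rangle-L^2},\qquad\tilde h_i=h_i\min\{1,(2-4\|v_i-v^*\|)_+\}.$$

We have $\mathbb Eh_ih_j=e^{-L^2d_{ij}^2/2}$, and so $\|\tilde h_i-\tilde h_j\|_2\le(L+4)d_{ij}$. Also $\tilde h_i\tilde h_j=0$ when $d_{ij}\ge1$, that is, when $R(i,j)\le1/2$.

Under $h_i^2\,d\mathbb P$, we have $\langle G,v_i-v_j\rangle\sim N(Ld_{ij}^2,d_{ij}^2)$. The event $\|v_i-v^*\|>1/4$ thus has probability at most $ke^{-L^2/32}=1/2$, and $\|\tilde h_i\|_2^2\ge1/2$. The Gram matrix $R''$ of the normalized $\tilde h_i$ therefore satisfies $1-R''\le2(L+4)^2(1-R)$ entrywise.

Set $R'(i,j)=R''(i,j)e^{-d_{ij}^2}$, which is completely positive. Since $e^{-2x}\le1-x$ on $[0,1/2]$,

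$$R'\le R,\qquad1-R'\le L'(1-R),\qquad L'=2(L+4)^2+2.$$

By (2), $\Delta(R_S)$ lies between $|S|^{-1}\sum_{i,j\in S}(1-R(i,j))$ and twice this quantity. Hence $\Delta(R'_S)\le2L'\Delta(R_S)$. The CRV that Theorem 3(i) associates with $R'$ therefore $2L'H(\rho)$-realizes $R$.

(ii) Let $n=4m$, $T=\{-1,1\}^n$ and $R(x,y)=\langle x,y\rangle^2/n^2$. Consider a $K$-realization. By (6), $s_xs_y=0$ $\nu_T$-a.e. whenever $x\perp y$. By (B3), for $\nu_T$-a.e. $\boldsymbol s$ the function $x\mapsto s_x$ has support of density at most $e^{-c_0n}$.

Jensen's inequality and (B4) give

$$c_0n\,\mathbb E_xs_x^2\le\operatorname{Ent}(s^2)\le\frac12\sum_{l=1}^n\mathbb E_x(s_x-s_{x^l})^2.$$

Integrate with respect to $\nu_T$. Using (6) and $1-R(x,x^l)\le4/n$, we obtain

$$c_0n\le\sum_{l=1}^n\mathbb E_x\big(1-R_\nu(x,x^l)\big)\le8K.$$

Since $k=2^n$, the claim follows. ∎
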